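\documentclass[11pt]{article}

\usepackage[margin=2.12cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\one}{\bm{1}}
\newcommand{\pp}{\mathbf{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Optimal load-sharing in stochastic lossy transport networks\\as a nearest-point problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zocca and Zwart found the static affine control that minimizes the expected quadratic loss in a connected network with a balanced nominal load profile, for centered, square-integrable fluctuations whose sum has positive variance. We give a short proof of their theorem under the same hypotheses. After the fluctuations are regressed on their sum, the optimal control is the feasible point nearest to the vector of regression coefficients. The same identity yields their results on full controllability and on equal sharing among randomly placed controllable loads.
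\end{abstract}

\section{Introduction}
\label{sec:intro}
A power grid must match supply and demand at all times, although both fluctuate. A common arrangement is to let each controllable node absorb a fixed fraction of the total mismatch. These fractions, called \textit{load-sharing factors}, affect how far power travels and hence how much of it is dissipated in the lines.

Zocca and Zwart~\cite{ZZ21} asked which factors minimize the expected loss, measured by the quadratic form that Johnson and Chertkov~\cite{JC10} derived from the DC approximation. Extending their work on two batteries~\cite{ZZ16}, they obtained a closed formula for an arbitrary set of controllable nodes and correlated fluctuations. They also showed that the optimal control does not depend on the graph once every fluctuating node is controllable.

Their proof is the only one known to us for the general statement. It consists of four computations. Trace identities turn the expected loss into a quadratic function of the control. The Lagrange system for this function is solved by block inversion of a bordered matrix. A further block decomposition shows that the graph cancels from the solution when all fluctuating nodes are controllable. Finally, an expansion in the eigenvectors of the Laplacian handles the fully controllable network, where the inversion is not available.

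In this paper we start instead from the vector $\br$ of regression coefficients of the fluctuations on the total mismatch. Its entries sum to one, so it is itself a load-sharing vector, and the net loads it produces are uncorrelated with the mismatch. As a consequence, the extra cost of any other control is proportional to its squared distance from $\br$. This observation replaces the first computation. It makes the last two unnecessary, because in those cases $\br$ is feasible. For the general formula it remains to check one orthogonality relation. We use no result from~\cite{ZZ21}, and the only property of the loss matrix needed for their theorems is that it is symmetric and positive semi-definite with the constant vectors as its kernel.

The tools are classical, and our contribution is to shorten the proof with them. The first step is the orthogonality principle of least squares, and the entries of $\br$ are known in actuarial science as the weights of the covariance allocation principle, see e.g.~\cite{DTVV12}. Projection in an energy norm onto the measures carried by a set is the balayage of potential theory~\cite{Landkof72}. The deterministic problem of loss-minimizing dispatch is treated in~\cite[Section III-C]{JC10} by short-circuiting the generators, and in~\cite{CDK16} by partitioning the admittance matrix. In those two works the generators know the whole load profile, whereas here they react only to its sum.

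Section~\ref{sec:model} sets up the model and states the distance identity. Section~\ref{sec:opt} presents the optimal control, and Section~\ref{sec:scaling} the average loss under random placement. A small example follows in Section~\ref{sec:example} and some remarks in Section~\ref{sec:concl}. All proofs are given in the appendices; the main theorem needs only Appendices~\ref{app:a} and~\ref{app:b}.

\section{Model description}
\label{sec:model}
The model is that of~\cite{ZZ21}. Let $G=(V,E)$ be a connected simple undirected graph on $V=\{1,\dots,n\}$, $n\geq 2$, with weights $\beta_{i,j}>0$ on the edges and $\beta_{i,j}=0$ on all other pairs. Its \textit{weighted Laplacian} is the symmetric matrix $L$ with
\[
	\bm{x}^T L \bm{x} = \sum_{\{i,j\}\in E} \beta_{i,j}(x_i-x_j)^2, \qquad \bm{x}\in\R^n.
\]
We write $\one$ for the all-ones vector of the appropriate dimension. Since $G$ is connected, $L$ is positive semi-definite with kernel $\R\one$. Its pseudoinverse $L^+$, which vanishes on $\one$ and inverts $L$ on $\one^\perp$, is therefore also symmetric and positive semi-definite with kernel $\R\one$. Setting
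\[
	\langle \bm{x},\bm{y}\rangle := \bm{x}^T L^+ \bm{y} \quad\text{and}\quad \|\bm{x}\|^2 := \langle \bm{x},\bm{x}\rangle,
\]
we thus have
\begin{equation}
\label{eq:pos}
	\|\bm{x}\|^2>0 \quad \text{unless $\bm{x}$ is a multiple of $\one$.}
\end{equation}
In particular, $\|\cdot\|$ is a norm on the \textit{balanced} vectors, i.e., those whose entries sum to zero. The \textit{total loss} of a balanced load profile $\pp$ is $\frac12\|\pp\|^2$.

\subsection{Fluctuations and affine control}
Before control, the load profile is $\bmu+\bo$. The nominal profile $\bmu\in\R^n$ is deterministic and balanced, and the fluctuation $\bo$ is a random vector with mean zero and finite covariance matrix $\Sigma$, possibly singular. Let $S$ be the set of nodes $i$ with $\Sigma_{i,i}>0$; the rows of $\Sigma$ indexed by $V\setminus S$ are zero. The \textit{total mismatch} $\Omega:=\one^T\bo$ satisfies
\begin{equation}
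\label{eq:moments}
	\E\,\Omega=0, \qquad \E[\Omega\,\bo]=\Sigma\one, \qquad \E\,\Omega^2=\one^T\Sigma\one=:\sigma^2.
\end{equation}
We assume $\sigma^2>0$, as the formulas of~\cite{ZZ21} require. (If $\sigma^2=0$, there is almost surely no mismatch to share, and all controls perform equally.) The assumptions made so far hold throughout the paper.

Under the control $\ba\in\R^n$, node $i$ absorbs the amount $\alpha_i\Omega$, which leaves the net load profile
\[
	\pp(\ba):=\bmu+\bo-\Omega\,\ba.
\]
This profile is balanced for every realization when $\one^T\ba=1$. For any $\ba\in\R^n$ we define the total loss and the part of it due to the fluctuations by
\[
	\cH(\ba):=\tfrac12\|\pp(\ba)\|^2 \quad\text{and}\quad \cH_s(\ba):=\cH(\ba)-\tfrac12\|\bmu\|^2.
\]
They differ by a constant, so their expectations have the same minimizers.

\subsection{Expected total loss: a distance identity}
The coefficient in the linear regression of $\omega_i$ on $\Omega$ is $\mathrm{Cov}(\omega_i,\Omega)/\mathrm{Var}(\Omega)$. These coefficients form the vector
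\[
	\br:=\frac{\Sigma\one}{\sigma^2}, \qquad\text{which satisfies}\quad \one^T\br=1.
\]
The following proposition, proved in Appendix~\ref{app:a}, compares an arbitrary control with $\br$.

\begin{proposition}[Excess loss as a squared distance]
\label{prop:dist}
For every $\ba\in\R^n$,
\begin{equation}
\label{eq:dist}
	\E\cH_s(\ba)=\E\cH_s(\br)+\frac{\sigma^2}{2}\,\|\ba-\br\|^2.
\end{equation}
\end{proposition}

Minimizing the expected loss thus means getting as close to $\br$ as the constraints allow. The fluctuations determine the target, and the network determines how distance is measured.

\section{Optimal load-sharing control}
\label{sec:opt}
Let $B\subseteq V$ be the set of controllable nodes, labelled so that $B=\{1,\dots,k\}$ with $k\geq1$. Call $\ba\in\R^n$ \textit{feasible} if it meets the constraints of the problem
\begin{equation}
\label{eq:opt}
	\min_{\ba\in\R^n}\ \E\cH_s(\ba) \qquad \text{s.t.}\quad \one^T\ba=1, \quad \alpha_v=0 \ \text{ for all } v\in V\setminus B.
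\end{equation}
Let $P_B\in\R^{n\times k}$ be the matrix that appends $n-k$ zeros to a vector of $\R^k$, so that $P_B^T$ restricts a vector of $\R^n$ to $B$, and put $L_B^+:=P_B^TL^+P_B$. We can now state the main theorem of~\cite[Section 3]{ZZ21}, which we prove in Appendix~\ref{app:b}.

\begin{theorem}[Zocca and Zwart; $k<n$ controllable nodes]
\label{thm:k}
Let $1\leq k<n$. Then $L_B^+$ is positive definite, $t_B:=\one^T(L_B^+)^{-1}\one$ is positive, and problem~\eqref{eq:opt} has the unique solution $\ba^*=P_B\widetilde{\ba}^*$, where
\begin{equation}
\label{eq:formula}
	\widetilde{\ba}^*=\frac{1}{t_B}(L_B^+)^{-1}\one+\Big(I_k-\frac{1}{t_B}(L_B^+)^{-1}\one\one^T\Big)(L_B^+)^{-1}P_B^TL^+\frac{\Sigma\one}{\sigma^2}.
\end{equation}
If moreover $S\subseteq B$, then $\ba^*=\Sigma\one/\sigma^2$, and so $\alpha^*_v=0$ for all $v\in B\setminus S$.
\end{theorem}

The feasible controls form an affine subspace, and~\eqref{eq:formula} is the foot of the perpendicular dropped onto it from $\br$. When $S\subseteq B$, the point $\br$ already lies in this subspace. It is then the nearest point however distance is measured, which explains why the graph disappears from the answer.

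\subsection{Full controllability}
The point $\br$ is also feasible when $B=V$. The same lines of Appendix~\ref{app:b} therefore prove the companion theorem of~\cite{ZZ21}.

\begin{theorem}[Zocca and Zwart; $n$ controllable nodes]
\label{thm:n}
If $B=V$, then problem~\eqref{eq:opt} has the unique solution $\ba^*=\Sigma\one/\sigma^2$.
\end{theorem}

\subsection{Random walk interpretation}
The nearest point has a probabilistic description, which is not needed for the two theorems but makes~\eqref{eq:formula} easier to read. Consider the random walk on $G$ that steps from $i$ to $j$ with probability proportional to $\beta_{i,j}$. For $v\in B$, let $h_v(i)$ be the probability that $v$ is the first node of $B$ visited by the walk started at $i$, counting the visit at time zero. The next statement is proved in Appendix~\ref{app:c}.

\begin{corollary}[Optimal control as a hitting distribution]
\label{cor:walk}
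For $1\leq k\leq n$, the solution of~\eqref{eq:opt} satisfies
\[
	\alpha_v^*=\sum_{i\in V}\rho_i\,h_v(i), \qquad v\in B.
\]
\end{corollary}

In words, each node passes its (possibly negative) share $\rho_i$ to the controllable nodes according to where its walk first meets them. In particular, the optimal factors are non-negative whenever all row sums of $\Sigma$ are; for two batteries and independent fluctuations this was noted in~\cite{ZZ16}. The map $\br\mapsto\ba^*$ is familiar from circuit theory, where it transfers interior currents to the boundary in Kron reduction~\cite{DB13,vdS17}. For the link between circuits and random walks we refer to~\cite{DS84}.

\section{Scaling with the number of controllable loads}
\label{sec:scaling}
Suppose now that the $k$ controllable nodes share the mismatch equally, so that $\ba$ equals $1/k$ on $B$ and zero elsewhere. Let $\cH_k$ be the average of $\E\cH_s(\ba)$ over all $k$-element subsets $B\subseteq V$. In Appendix~\ref{app:d} we deduce the formula of~\cite[Section 4]{ZZ21} from Proposition~\ref{prop:dist} by symmetry.

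\begin{theorem}[Zocca and Zwart; average loss under equal sharing]
\label{thm:avg}
For $1\leq k\leq n$,
\[
	\cH_k=\frac12\tr(\Sigma L^+)+\frac{\sigma^2\,\tr(L^+)}{2(n-1)}\Big(\frac1k-\frac1n\Big).
\]
\end{theorem}

For i.i.d.~fluctuations at all nodes we have $\Sigma=(\sigma^2/n)I_n$, and hence, on every connected graph,
\[
	\frac{\cH_k}{\cH_1}=\frac12+\frac{n-k}{2k(n-1)}.
\]
For fixed $k$ and $n\to\infty$ this ratio tends to $(1+1/k)/2$, the scaling law found in~\cite{ZZ21}.

\section{A numerical example}
\label{sec:example}
Take the triangle on the nodes $1,2,3$ with a pendant edge $\{3,4\}$, all weights being one. Let the fluctuations have unit variances, with $\omega_1,\omega_2,\omega_3$ uncorrelated and $\mathrm{Cov}(\omega_i,\omega_4)=-1/2$ for $i\leq3$. Then $\sigma^2=1$ and $\br=(1/2,1/2,1/2,-1/2)$, which is the optimal control for $B=V$.

For $B=\{1,2,4\}$, Corollary~\ref{cor:walk} splits the share of node $3$ evenly among its three neighbors, giving $\ba^*=(2/3,2/3,0,-1/3)$. For $B=\{1,4\}$, the equations $2h_1(2)=1+h_1(3)$ and $3h_1(3)=1+h_1(2)$ yield $h_1(2)=4/5$ and $h_1(3)=3/5$, so $\ba^*=(6/5,0,0,-1/5)$. These three vectors agree with those tabulated in the example on negative load-sharing factors in~\cite{ZZ21}.

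\section{Concluding remarks}
\label{sec:concl}
We have derived the three theorems of~\cite{ZZ21} from the single identity~\eqref{eq:dist}. Since this identity holds for all $\ba$, it remains valid when constraints are added to~\eqref{eq:opt}, such as bounds on the individual factors. If the resulting feasible set is non-empty, closed and convex, the optimal control is still its unique point nearest to $\br$. To find it, an operator needs only the $n$ covariances between the nodal fluctuations and the total mismatch, rather than the whole matrix $\Sigma$.

\appendix

\section{Proof of Proposition~\ref{prop:dist}}
\label{app:a}
By~\eqref{eq:moments} we have $\E[\Omega\,\pp(\br)]=\Sigma\one-\sigma^2\br=\bm{0}$. Since $\pp(\ba)=\pp(\br)-\Omega\,(\ba-\br)$,
\[
	\E\|\pp(\ba)\|^2=\E\|\pp(\br)\|^2-2\big\langle \E[\Omega\,\pp(\br)],\,\ba-\br\big\rangle+\sigma^2\|\ba-\br\|^2,
\]
and the middle term is zero. Subtracting $\|\bmu\|^2$ and dividing by two gives~\eqref{eq:dist}. \qed

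\section{Proof of Theorems~\ref{thm:k} and~\ref{thm:n}}
\label{app:b}
By Proposition~\ref{prop:dist}, we must minimize $\|\ba-\br\|$ over the feasible $\ba$.

Suppose first that $S\subseteq B$, which includes the case $B=V$. The vector $\br$ sums to one and vanishes outside $S$, so it is feasible. For any other feasible $\ba$, the difference $\ba-\br$ is balanced and non-zero, so $\|\ba-\br\|>0$. This proves Theorem~\ref{thm:n} and the last claim of Theorem~\ref{thm:k}.

Now let $k<n$, with $S$ arbitrary. For non-zero $\bm{x}\in\R^k$, the vector $P_B\bm{x}$ has both a zero and a non-zero entry, so $\bm{x}^TL_B^+\bm{x}=\|P_B\bm{x}\|^2>0$ by~\eqref{eq:pos}. Hence $L_B^+$ is positive definite and $t_B>0$. The vector defined by~\eqref{eq:formula} is
\[
	\widetilde{\ba}^*=\bm{u}+c\,(L_B^+)^{-1}\one, \qquad\text{where}\quad \bm{u}:=(L_B^+)^{-1}P_B^TL^+\br \quad\text{and}\quad c:=\frac{1-\one^T\bm{u}}{t_B}.
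\]
Its entries sum to $\one^T\bm{u}+c\,t_B=1$, so $\ba^*=P_B\widetilde{\ba}^*$ is feasible. Moreover, $L^+(\ba^*-\br)$ is constant on $B$:
\begin{equation}
\label{eq:const}
	P_B^TL^+(\ba^*-\br)=L_B^+(\widetilde{\ba}^*-\bm{u})=c\,\one.
\end{equation}
For feasible $\ba$, the vector $\ba-\ba^*$ vanishes outside $B$ and sums to zero, so~\eqref{eq:const} gives $\langle\ba-\ba^*,\ba^*-\br\rangle=0$. Therefore
\[
	\|\ba-\br\|^2=\|\ba^*-\br\|^2+\|\ba-\ba^*\|^2,
\]
and since $\ba-\ba^*$ is balanced, the last term is positive unless $\ba=\ba^*$. \qed

\section{Proof of Corollary~\ref{cor:walk}}
\label{app:c}
For $k=n$ the claim is Theorem~\ref{thm:n}. For $k<n$ we use the usual reciprocity argument for resistive networks, cf.~\cite[Section 4.2]{vdS17}. By~\eqref{eq:const}, the vector $\bm{\theta}:=L^+(\ba^*-\br)-c\,\one$ vanishes on $B$, and $L\bm{\theta}=\ba^*-\br$ because $\ba^*-\br$ is balanced. Conditioning on the first step of the walk shows that $Lh_v$ vanishes outside $B$. Consequently
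\[
	0=\bm{\theta}^TLh_v=(\ba^*-\br)^Th_v=\alpha_v^*-\sum_{i\in V}\rho_i\,h_v(i),
\]
where the last step uses that $\ba^*$ is supported on $B$, on which $h_v$ is the indicator of $v$. \qed

\section{Proof of Theorem~\ref{thm:avg}}
\label{app:d}
Since $\E\bo=\bm{0}$, we have $\E\cH_s(\bm{0})=\frac12\E\|\bo\|^2=\frac12\sum_{i,j}L^+_{i,j}\Sigma_{i,j}=\frac12\tr(\Sigma L^+)$. Applying~\eqref{eq:dist} at $\ba$ and at $\bm{0}$ and subtracting, we get
\begin{equation}
\label{eq:expand}
	\E\cH_s(\ba)=\frac12\tr(\Sigma L^+)+\frac{\sigma^2}{2}\|\ba\|^2-\sigma^2\langle\ba,\br\rangle.
\end{equation}
Let $B$ be a uniformly random $k$-element subset of $V$, and let $\ba$ be its equal-share control. By symmetry, the mean of $\ba$ is $\one/n$ and the mean of $\ba\ba^T$ has the form $aI_n+b\,\one\one^T$. Here $a$ is the mean of $\alpha_1^2-\alpha_1\alpha_2$, that is,
\[
	a=\frac{\mathbb{P}(1\in B,\ 2\notin B)}{k^2}=\frac{1}{k^2}\cdot\frac{k}{n}\cdot\frac{n-k}{n-1}=\frac{1}{n-1}\Big(\frac1k-\frac1n\Big).
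\]
As $L^+\one=\bm{0}$, the mean of $\langle\ba,\br\rangle$ is zero and the mean of $\|\ba\|^2=\sum_{i,j}L^+_{i,j}\alpha_i\alpha_j$ is $a\,\tr(L^+)$. Averaging~\eqref{eq:expand} over $B$ gives the result. \qed

\end{document}
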